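# ON THE TRACKING ERROR AND THE LIMITS OF ITERATIVE SEQUENCES FOR SLOWLY VARYING AVERAGED MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iterates $T_{k/N}\cdots T_{1/N}x_0$, as $N\to\infty$, for a continuous path of averaged mappings in a Hilbert space. No common fixed point, error bound or compactness is assumed. The fixed point sets $C(t)$ are bounded and Hausdorff continuous, and $x_0\in C(0)$. We bound the asymptotic squared distance from the iterates to these sets by a least action $\mathcal I$ which depends only on $C$ and $x_0$. If the sets lie in a closed subspace of infinite codimension, the bound is attained, and all paths with these fixed point sets give strong convergence if and only if $\mathcal I=0$. If the sets lie in a proper closed subspace, the possible uniform subsequential limits are exactly the continuous weak solutions of Moreau's sweeping process.

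Key Words: Fixed point, inverse-strongly monotone mapping, adiabatic theorem, sweeping process.
Mathematics Subject Classification: 47H05, 47H09, 47J25, 34G25

## 1. Introduction and preliminaries

In what follows, $H$ is a real Hilbert space with closed unit ball $\mathbb B$, and $K\subset H$ is a nonempty closed convex set with metric projection $P_K$. The fixed point set of $T$ is written $F(T)$. For $A:K\to H$, the solutions $u\in K$ of
$$\langle Au,v-u\rangle\ge0,\quad\forall v\in K,$$
form the set $VI(K,A)$, which equals $F(P_K(I-\lambda A))$ for every $\lambda>0$. For curves, $\|\cdot\|_\infty$ is the supremum norm and $\operatorname{Var}$ is the total variation.

We use the following notions; see [5] for the first two.

(1) $A$ is *$\mu$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ on $K$. By the Baillon–Haddad theorem, a 1-Lipschitz gradient of a convex function on $H$ has this property with $\mu=1$.

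(2) $T:K\to K$ is *$\beta$-averaged*, where $0<\beta<1$, if $T=(1-\beta)I+\beta S$ with $S:K\to H$ nonexpansive. If $F(T)\ne\emptyset$, then
$$\|T^Mx-T^{M-1}x\|^2\le\frac{\beta}{(1-\beta)M}\operatorname{dist}(x,F(T))^2.\tag{1.1}$$
Every nonexpansive $T$ obeys the demiclosedness principle: $x_n\rightharpoonup w$ and $x_n-Tx_n\to0$ imply $w\in F(T)$.

(3) A *moving set* is a family $C(t)$, $0\le t\le1$, of nonempty bounded closed convex sets which is continuous in the Hausdorff metric $d_H$. We write $\omega$ for its modulus of continuity and fix $R$ with $C(t)\subset R\mathbb B$. Projections onto such sets satisfy
$$\|P_Cx-P_Dx\|^2\le(\operatorname{dist}(x,C)+\operatorname{dist}(x,D))\,d_H(C,D).\tag{1.2}$$

Takahashi and Toyoda [21] and Iiduka and Takahashi [11] approximated points of $F(S)\cap VI(K,A)$. For a sequence of nonexpansive mappings $S_i:K\to K$, Shimoji and Takahashi [16] used the mappings $W_n=U_{n,1}$, where
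$$U_{n,n+1}=I,\qquad U_{n,k}=b_kS_kU_{n,k+1}+(1-b_k)I,\qquad 0<b_k\le b<1.$$
Cho and Kang [7] combined these constructions in the scheme
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nP_K(I-\lambda_nA)P_K(I-\eta_nB)x_n.\tag{1.3}$$
Here $x_1\in K$, $f$ is a contraction of $K$, the mappings $A,B$ are $\mu$-inverse-strongly monotone, and

(a) $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum 1, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(b) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(c) the pairs $(\lambda_n,\eta_n)$ lie in a compact set $\Lambda\subset(0,2\mu)^2$, and their successive differences tend to zero.

They obtained strong convergence when $\bigcap_iF(S_i)\cap VI(K,A)\cap VI(K,B)\neq\emptyset$. Recent results such as [19] relax the conditions on the weights, but still require a common solution.

That hypothesis keeps the fixed point set still while the mappings change. Without it, the set can move. For example, if $K=[0,1]$, $W_n=I$, $Ax=x-1$, $Bx=x$ and $\lambda,\eta\in(0,1)$, the composite mapping in (1.3) has the fixed point $\lambda/(\lambda+\eta-\lambda\eta)$. This leads to the question of what slow variation, as in (c), achieves by itself. Do the iterates follow the moving fixed point sets, and along which curve?

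Fix a moving set $C$ and $x_0\in C(0)$. A family $T_t:K\to K$, $0\le t\le1$, is *admissible* if the $T_t$ are $\beta$-averaged for one $\beta$, $F(T_t)=C(t)$, and $t\mapsto T_t$ is continuous for uniform convergence on bounded sets. We consider
$$x_0^N=x_0,\qquad x_k^N=T_{k/N}x_{k-1}^N\quad(1\le k\le N),\qquad x^N(t)=x^N_{\lfloor Nt\rfloor}.\tag{1.4}$$

A *potential with constant $L$* is a function $g:[0,1]\times H\to[0,\infty)$ such that $g(t,\cdot)$ is convex, vanishes on $C(t)$ and has an $L$-Lipschitz gradient, which is continuous in $t$ uniformly on bounded sets. A *gradient family* is an admissible family $T_t=I-\nabla h(t,\cdot)$ on $H$, where $h$ is a potential with constant 1. By (1.2), $T_t=P_{C(t)}$ is a gradient family.

For this particular family, (1.4) is Moreau's catching-up algorithm for the sweeping process
$$-\dot z(t)\in N_{C(t)}(z(t)),\qquad z(0)=x_0,\tag{1.5}$$
where $N_C$ is the normal cone. It converges to the solution of bounded variation when $C$ has bounded retraction [14] or nonempty interiors [13]. For linear evolutions, the analogous question is answered by the adiabatic theorems without a gap condition [3,4], which assume differentiable projections onto the kernels. For nonlinear problems, Simonetto [17] bounds mean residuals, and also tracking errors when the mappings are contractions. Attouch, Cabot and Czarnecki [2] treat monotone operators that approach a limiting operator.

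Our aim is an exact answer for every moving set. A *test pair* $(p,\theta)$ consists of a curve $p$ of bounded variation with $p(t)\in C(t)$ for all $t$, and a nonincreasing function $\theta:[0,1]\to[1,\infty)$. Neither needs to be continuous. Put $V_t(q)=\theta(t)\|q-p(t)\|^2$. For a partition $\pi=\{0=t_0<\dots<t_n=1\}$ of mesh $|\pi|$, define
$$J_\pi(p,\theta)=V_0(x_0)+\sum_{i=1}^n\ \sup_{q\in C(t_{i-1})}\big(V_{t_i}(q)-V_{t_{i-1}}(q)\big).$$
Every term is nonnegative, as the choice $q=p(t_{i-1})$ shows. Set
$$J(p,\theta)=\limsup_{|\pi|\to0}J_\pi(p,\theta),\qquad \mathcal I=\mathcal I(C,x_0)=\inf_{(p,\theta)}J(p,\theta),$$
with $\mathcal I=\infty$ if there is no test pair. For $p$ of class $C^1$,
$$J(p,1)=\|x_0-p(0)\|^2+2\int_0^1\sup_{q\in C(t)}\langle\dot p,p-q\rangle\,dt$$
is the functional of Brezis–Ekeland [6] and Nayroles [15] for (1.5).

A *weak solution* of (1.5) is a continuous curve $z$ with $z(0)=x_0$ and $z(t)\in C(t)$ such that
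$$\|z(t)\|^2-\|z(s)\|^2\le2\int_s^t\langle p,dz\rangle\tag{1.6}$$
for all $s<t$ and all selections $p$ of $C$ on $[s,t]$ of bounded variation. The integral is a Riemann–Stieltjes integral. This is a version of the usual weak formulation of evolution inequalities; compare [12].

We prove that $\mathcal I$ is the worst asymptotic squared tracking error when the sets lie in a closed subspace of infinite codimension (Theorem 2.1). When they lie in a proper closed subspace, we identify the possible uniform cluster points of (1.4) with the weak solutions (Theorem 2.2).

Three ideas in the proofs have precedents. Worst cases are obtained by convex duality, as in performance estimation [8]. An extra coordinate turns a distance-decreasing jump into a continuous motion, as in [1]. New orthogonal directions are used to defeat strong convergence, as in [10].

We shall use the lemmas below.

**Lemma 1.1.** ([20]) *Let $\{x_n\},\{w_n\}$ be bounded, let $x_{n+1}=\beta_nx_n+(1-\beta_n)w_n$ with $\beta_n\in[0,1]$ satisfying* (b), *and let $\limsup(\|w_{n+1}-w_n\|-\|x_{n+1}-x_n\|)\le0$. Then $w_n-x_n\to0$.*

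**Lemma 1.2.** ([22]) *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nc_n+d_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup c_n\le0$ and $\sum|d_n|<\infty$. Then $a_n\to0$.*

**Lemma 1.3.** (i) *A sequence of curves in $H$ with uniformly bounded values and variations has a subsequence converging weakly, at every point, to a curve of bounded variation.*

(ii) *If $p$ has bounded variation and $z$ is continuous, then $\int_s^t\langle p,dz\rangle$ exists, and its absolute value is at most $\|z\|_\infty(2\|p\|_\infty+\operatorname{Var}p)$.*

(iii) *If $m$ has bounded variation and $\varepsilon>0$, then $\operatorname{Var}((I-Q)m)\le\varepsilon$ for some orthogonal projection $Q$ of finite rank.*

*Proof.* Part (i) is Helly's theorem [13], and (ii) is integration by parts. For (iii), write $m=\gamma\circ\ell$, where $\ell(t)$ is the variation on $[0,t]$ and $\gamma$ is 1-Lipschitz, extended affinely across the gaps in the range of $\ell$. Then $\operatorname{Var}((I-Q)m)\le\int\|(I-Q)\dot\gamma\|$. The range of $\gamma$ is separable, so dominated convergence applies. ∎

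**Lemma 1.4.** *Let $X,Y$ be nonempty bounded closed convex subsets of Hilbert spaces. Let $G_\nu(y,p)$ be finitely many continuous functions on $Y\times X$, concave in $y$ and affine in $p$. Suppose that for each $y$ a single $p$ minimizes all the $G_\nu(y,\cdot)$. Then one of the following holds:*

(i) *some $y$ satisfies $G_\nu(y,p)\ge0$ for all $\nu$ and $p$;*

(ii) *there are $p$ and numbers $\mu_\nu>0$ with $\sum\mu_\nu G_\nu(y,p)<0$ for all $y$.*

*Proof.* The functions $g_\nu=\min_pG_\nu(\cdot,p)$ are concave and weakly upper semicontinuous. If (i) fails, then $\max_y\min_\nu g_\nu(y)<0$. The minimax theorem [18] gives $\mu_\nu\ge0$ with $\max_y\sum\mu_\nu g_\nu(y)<0$, and a small increase makes all $\mu_\nu$ positive. By hypothesis, $\sum\mu_\nu g_\nu(y)=\min_p\sum\mu_\nu G_\nu(y,p)$. A second application of the minimax theorem gives (ii). ∎

**Lemma 1.5.** *Suppose that the iterates (1.4) of an admissible family are uniformly bounded along a sequence $N\to\infty$. Along this sequence, $\max_k\|x_k^N-x_{k-1}^N\|\to0$. Moreover, $k_N/N\to t$ and $x^N_{k_N}\rightharpoonup w$ imply $w\in C(t)$.*

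*Proof.* Let $\varepsilon_N\to0$ bound $\|T_sx-T_tx\|$ for $|s-t|\le1/N$ on a bounded set containing the iterates. Fix $M$. For $k\le M$, we have $\|x_k^N-x_0\|\le M^2\varepsilon_N$ because $T_0x_0=x_0$. For $k>M$ and $j\le M$, nonexpansiveness gives
$$\|x^N_{k-M+j}-T_{k/N}^jx^N_{k-M}\|\le M^2\varepsilon_N.$$
By (1.1), all increments are at most $2M^2\varepsilon_N+c/\sqrt M$, with $c$ independent of $M$ and $N$. This proves the first assertion. It follows that $x^N_{k_N}-T_tx^N_{k_N}\to0$, and demiclosedness gives the second. ∎

Write $\pi_n=\{i/n:0\le i\le n\}$. The number $J_{\pi_n}$ is also defined for a *discrete pair*, that is, for points $p_i\in C(i/n)$ and numbers $\theta_0\ge\dots\ge\theta_n\ge1$.

**Lemma 1.6.** *Along a sequence $n\to\infty$, let $(p^n,\theta^n)$ be discrete pairs for which $\theta_0^n$ and $\sum_i\|p_i^n-p_{i-1}^n\|$ are bounded. Then $\mathcal I\le\liminf J_{\pi_n}(p^n,\theta^n)$.*

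*Proof.* Put $m=\theta p$ and $\psi_t(a,v)=\sup_{q\in C(t)}(a\|q\|^2-2\langle q,v\rangle)$. The function $\psi_t$ is sublinear and weakly lower semicontinuous, and
$$|\psi_t(a,v)-\psi_s(a,v)|\le2\omega(|t-s|)(R|a|+\|v\|).\tag{1.7}$$
If $\Delta_i$ denotes the increment over $[t_{i-1},t_i]$, expansion of the squares gives
$$J_\pi(p,\theta)=\theta(0)\|x_0\|^2-2\langle x_0,m(0)\rangle+\theta(1)\|p(1)\|^2+\sum_i\psi_{t_{i-1}}(\Delta_i\theta,\Delta_im).\tag{1.8}$$

Extend the discrete pairs to step functions, using the index $\lfloor nt\rfloor$ at time $t$. Pass to a subsequence that realizes the lower limit and along which $p^n(t)\rightharpoonup p(t)$ and $\theta^n(t)\to\theta(t)$ for every $t$. Since $\operatorname{dist}(p^n(t),C(t))\le\omega(1/n)$, the limit is a test pair.

Fix $\pi$ and let $1/n\le|\pi|$. Each increment over an interval of $\pi$ is a sum of increments over $\pi_n$. By subadditivity and (1.7), the right side of (1.8) for $(p^n,\theta^n)$ and $\pi$ is at most $J_{\pi_n}(p^n,\theta^n)+c\,\omega(|\pi|)$, with $c$ independent of $n$ and $\pi$. Weak lower semicontinuity yields
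$$J_\pi(p,\theta)\le\liminf J_{\pi_n}(p^n,\theta^n)+c\,\omega(|\pi|).$$
Now let $|\pi|\to0$. ∎

The last three lemmas construct families with prescribed orbits. A *Fejér curve* is a Lipschitz curve $\zeta:[0,1]\to H$ such that, for almost every $t$,
$$\langle\dot\zeta(t),\zeta(t)-p\rangle\le0,\quad\forall p\in C(t).$$
Given points $y_0,\dots,y_n$, we always put $y_{-1}=x_0$, $E_{-1}=0$ and
$$E_l=\sum_{i=0}^l\ \min_{p\in C(i/n)}\big(\|y_{i-1}-p\|^2-\|y_i-p\|^2\big).\tag{1.9}$$
Each bracket is affine in $p$.

**Lemma 1.7.** *Let a closed subspace $H_0$ contain all $C(t)$ and all $y_i$, and let $e\perp H_0$ be a unit vector. Suppose that $\sigma_{-1},\dots,\sigma_n>\varepsilon>0$ and $\sigma_i-\sigma_{i-1}\le E_i-E_{i-1}$. Then there is a Fejér curve $\zeta=y+\sqrt\sigma\,e$ with $y(0)=x_0$, $\sigma(0)=\sigma_{-1}$ and $\sigma(1)\ge\sigma_n-\varepsilon$. For each $t$ there is an $i$ with $|t-i/n|\le1/n$ such that*
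$$y(t)\in[y_{i-1},y_i],\qquad\sigma(t)\le\max\{\sigma_{i-1},\sigma_i\}+\|y_i-y_{i-1}\|^2.$$

*Proof.* Choose disjoint closed intervals $I_i\subset[0,1]$ of small length $\tau$ with $i/n\in I_i$. On $I_i$, let $\kappa$ increase affinely from 0 to 1 and put
$$y=(1-\kappa)y_{i-1}+\kappa y_i,\qquad\bar\sigma=(1-\kappa)\sigma_{i-1}+\kappa\sigma_i+\kappa(1-\kappa)\|y_i-y_{i-1}\|^2.$$
Keep both functions constant between the intervals. For fixed $p$, we have
$$\|y-p\|^2+\bar\sigma=(1-\kappa)(\|y_{i-1}-p\|^2+\sigma_{i-1})+\kappa(\|y_i-p\|^2+\sigma_i).$$
The slope in $\kappa$ is nonpositive for $p\in C(i/n)$. It is therefore at most $2\omega(\tau)\|y_i-y_{i-1}\|$ for $p\in C(t)$ and $t\in I_i$. Put
$$\sigma(t)=\bar\sigma(t)-2\omega(\tau)\int_0^t\|\dot y\|,$$
with $\tau$ so small that the subtracted term is at most $\varepsilon$. Then $\sigma$ is bounded away from zero, and $\zeta$ has the stated properties. ∎

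**Lemma 1.8.** *Let the range of an orthogonal projection $Q$ contain all $C(t)$ and a Fejér curve $\zeta$, and let $\delta>0$. There are $r\in(0,\delta)$ and a potential $g$ such that*

(i) *$g(t,x)=0$ if and only if $\operatorname{dist}(Qx,C(t))\le r$;*

(ii) *the solution of $\dot\xi=-\nabla g(t,\xi)$, $\xi(0)=x_0$, satisfies $\|\xi-\zeta\|_\infty\le\|x_0-\zeta(0)\|+\delta$.*

*Proof.* Take $\varepsilon>0$ with $\varepsilon+\sqrt{6\varepsilon}\le\delta/2$. Approximate $\dot\zeta$ in $L^1$ by continuous functions with values in $QH$. This gives a $C^1$ curve $\chi$ in $QH$, with $\chi(0)=\zeta(0)$ and $\|\chi-\zeta\|_\infty\le\varepsilon$, for which the continuous function
$$\rho(t)=\varepsilon+\Big(\sup_{p\in C(t)}\langle\dot\chi(t),\chi(t)-p\rangle\Big)_+$$
has integral at most $2\varepsilon$. Define the potential
$$g_0(t,x)=\frac1{2\varepsilon}\big(\langle\dot\chi(t),\chi(t)-x\rangle-\rho(t)\big)_+^2.$$
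Let $\xi$ be its gradient flow from $x_0$, and put $u=\langle\dot\chi,\chi-\xi\rangle$. Then
$$\frac12\frac d{dt}\|\chi-\xi\|^2=u\Big(1-\frac{(u-\rho)_+}{\varepsilon}\Big)\le\rho+\varepsilon.$$
Hence $\|\chi-\xi\|_\infty^2\le\|x_0-\zeta(0)\|^2+6\varepsilon$, so (ii) holds for $g_0$ with $\delta/2$ in place of $\delta$.

Choose $r\in(0,\delta)$ with $r\|\dot\chi\|_\infty\le\varepsilon$. Since $\dot\chi\in QH$, we have $g_0(t,x)=0$ whenever $\operatorname{dist}(Qx,C(t))\le r$. By (1.2),
$$g(t,x)=g_0(t,x)+\nu\operatorname{dist}(Qx,C(t)+r\mathbb B)^2$$
is a potential for each $\nu>0$, and it satisfies (i). For small $\nu$, Gronwall's inequality gives (ii). ∎

**Lemma 1.9.** *Let $Q_0\le Q_1\le\cdots$ be orthogonal projections converging strongly to $I$, with $C(t)\subset Q_0H$ for all $t$. Suppose that for every $j\ge1$ and $\delta>0$ there is a Fejér curve $\zeta_{j,\delta}$ in $Q_jH$ with*
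$$\|\zeta_{j,\delta}(0)-x_0\|\le\delta,\qquad\sup_t\operatorname{dist}(Q_{j-1}\zeta_{j,\delta}(t),C(t))\le\delta.$$
*Then there are a single gradient family and sequences $\delta_j\to0$, $N_j\to\infty$ such that $\|x^{N_j}-\zeta_{j,\delta_j}\|_\infty\le4\delta_j$.*

*Proof.* Put $r_0=1$. At stage $j$, set $\delta_j=r_{j-1}/5$, $\zeta_j=\zeta_{j,\delta_j}$ and $M_j=R+\|\zeta_j\|_\infty+1$. Lemma 1.8, applied to $Q_j,\zeta_j,\delta_j$, gives $r_j<\delta_j$ and a potential $g_j$ with some constant $L_j$. Its flow stays within $2\delta_j$ of $\zeta_j$. By the convergence of Euler's method, for large $N_j$ the points
$$\xi_0=x_0,\qquad\xi_k=\xi_{k-1}-N_j^{-1}\nabla g_j(k/N_j,\xi_{k-1})$$
satisfy
$$\|\xi_k-\zeta_j(t)\|\le3\delta_j\quad\text{whenever }|t-k/N_j|\le1/N_j.\tag{1.10}$$
Choose such an $N_j$, larger than its predecessors, so that also
$$\frac{L_j}{N_j}\le2^{-j}\qquad\text{and}\qquad\frac{L_j}{N_j}\le\frac{2^{-j}\delta_i}{N_iM_i}\quad(1\le i<j).\tag{1.11}$$

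Since $\|\nabla g_j(t,x)\|\le L_j(\|x\|+R)$, the sum $h=\sum_jg_j/N_j$ is a potential with constant 1. Thus $T_t=I-\nabla h(t,\cdot)$ is $\frac12$-averaged. Its fixed points are the zeros of $h(t,\cdot)$, that is, the points with $\operatorname{dist}(Q_jx,C(t))\le r_j$ for every $j$. As $Q_jx\to x$ and $r_j\to0$, we obtain $F(T_t)=C(t)$.

Now fix $j$ and consider the points $\xi_k$ of stage $j$. For $i<j$, (1.10) gives
$$\operatorname{dist}(Q_i\xi_{k-1},C(k/N_j))\le\operatorname{dist}(Q_{j-1}\xi_{k-1},C(k/N_j))\le4\delta_j\le r_i.$$
So the earlier potentials have zero gradient at $(k/N_j,\xi_{k-1})$. By (1.11), the later ones contribute at most $\delta_j/N_j$ to $\|\nabla h\|$ there. Hence $\|T_{k/N_j}\xi_{k-1}-\xi_k\|\le\delta_j/N_j$. Nonexpansiveness gives $\|x_k^{N_j}-\xi_k\|\le\delta_j$, and (1.10) finishes the proof. ∎

## 2. Main results

We begin with the tracking error and the criterion for strong convergence.

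**Theorem 2.1.** *Let $C$ be a moving set in $H$ and let $x_0\in C(0)$.*

(i) *For every admissible family and every test pair,*
$$\limsup_{N\to\infty}\|x^N-p\|_\infty^2\le J(p,\theta).\tag{2.1}$$
*In particular, $\limsup_N\sup_t\operatorname{dist}(x^N(t),C(t))^2\le\mathcal I$.*

(ii) *If $\mathcal I=0$, there is a curve $z$, depending only on $C$ and $x_0$, such that $\|x^N-z\|_\infty\to0$ for every admissible family.*

(iii) *If all $C(t)$ lie in a closed subspace $H_0$ of infinite codimension, there is a gradient family with*
$$\limsup_{N\to\infty}\operatorname{dist}(x^N(1),C(1))^2=\mathcal I.$$
*When $\mathcal I>0$, the sequence $\{x^N(1)\}$ of this family does not converge strongly.*

*Proof.* **Step 1: the upper bound.** Fix a test pair, put $m=\theta p$ and write $x_k=x_k^N$. Since $p(k/N)\in F(T_{k/N})$,
$$V_{k/N}(x_k)\le V_{k/N}(x_{k-1}).\tag{2.2}$$
It follows that $\|x_k-p(k/N)\|\le\|x_0-p(0)\|+\operatorname{Var}p$. Thus all iterates lie in some ball $R'\mathbb B$.

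Given $\varepsilon>0$, choose $Q$ for $m$ by Lemma 1.3(iii). For large $N$ and every $k$, there is $q_k\in C(k/N)$ with
$$\|Q(x_k-q_k)\|\le\varepsilon,\qquad\|q_k\|^2\le\|x_k\|^2+\varepsilon.\tag{2.3}$$
Otherwise, take a subsequence of offending indices with $k_N/N\to t$ and $x^N_{k_N}\rightharpoonup w$. Lemma 1.5 gives $w\in C(t)$, so $P_{C(k_N/N)}w\to w$. These points eventually satisfy (2.3), because $Q$ has finite rank and the norm is weakly lower semicontinuous. This is a contradiction.

Let $\Delta$ denote the increment from $k/N$ to a later time. As $\Delta\theta\le0$, (2.3) gives
$$\begin{aligned}\Delta V(x_k)-\Delta V(q_k)&=\Delta\theta\,(\|x_k\|^2-\|q_k\|^2)-2\langle x_k-q_k,\Delta m\rangle\\&\le\varepsilon|\Delta\theta|+2\varepsilon\|\Delta m\|+2(R+R')\|(I-Q)\Delta m\|.\end{aligned}$$
Over nonoverlapping intervals, these errors add up to at most $c_0\varepsilon$, where $c_0$ is independent of $N$ and $\varepsilon$. For $k=\lfloor Nt\rfloor$, we deduce from (2.2) that
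$$\begin{aligned}V_t(x_k)&\le V_0(x_0)+\sum_{i=1}^k(V_{i/N}-V_{(i-1)/N})(x_{i-1})+(V_t-V_{k/N})(x_k)\\&\le J_{\pi_N\cup\{t\}}(p,\theta)+c_0\varepsilon.\end{aligned}$$
Here we used that the remaining terms of $J_{\pi_N\cup\{t\}}$ are nonnegative. Since $\theta\ge1$, this proves (2.1).

**Step 2: the case $\mathcal I=0$.** Take test pairs with $J(p_j,\theta_j)\to0$. Applying (2.1) to the family $P_{C(t)}$, we get
$$\|p_j-p_l\|_\infty\le J(p_j,\theta_j)^{1/2}+J(p_l,\theta_l)^{1/2}.$$
Hence $p_j$ converges uniformly to a curve $z$, and (2.1) gives (ii). Part (iii) follows from (i) in this case. From now on, assume that $\mathcal I>0$.

**Step 3: duality.** Fix $0\le c<\mathcal I$ and $\varepsilon>0$. We claim that for all large $n$ there are points $y_i\in C(i/n)+\varepsilon(\mathbb B\cap H_0)$, $0\le i\le n$, for which the numbers (1.9) satisfy
$$E_l\ge-\varepsilon\quad(0\le l<n),\qquad E_n\ge c.\tag{2.4}$$

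Let $Y$ be the product of these enlarged sets and let $X=\prod_{i=0}^nC(i/n)$. Put $c_l=-\varepsilon$ for $l<n$ and $c_n=c$, and define
$$\begin{aligned}G_l(y,p)&=\sum_{i=0}^l\big(\|y_{i-1}-p_i\|^2-\|y_i-p_i\|^2\big)-c_l\\&=\|x_0\|^2-\|y_l\|^2+2\sum_{i=0}^l\langle y_i-y_{i-1},p_i\rangle-c_l.\end{aligned}$$
These functions are concave in $y$ and affine in $p$. Minimizing in each $p_i$ separately minimizes all of them. Thus Lemma 1.4 applies, and its first alternative is (2.4).

Suppose that the second alternative holds, with a point $p$ and multipliers $\mu_l$. Normalize $\mu_n=1$ and put $\theta_i=\sum_{l\ge i}\mu_l$. Then $(p,\theta)$ is a discrete pair. With $V_i=\theta_i\|\cdot-p_i\|^2$, the inequality $\sum\mu_lG_l<0$ reads
$$V_0(x_0)+\sum_{i=1}^n(V_i-V_{i-1})(y_{i-1})-V_n(y_n)<c-\varepsilon(\theta_0-1),\quad\forall y\in Y.\tag{2.5}$$
Take $y_n=p_n$ and let $y_{i-1}$ range over $C((i-1)/n)$. This gives
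$$0\le J_{\pi_n}(p,\theta)\le c-\varepsilon(\theta_0-1).$$
In particular, $J_{\pi_n}(p,\theta)\le c$ and $\theta_0\le1+c/\varepsilon$.

Next take $y_n=p_n$ and $y_{i-1}=p_{i-1}-\varepsilon\operatorname{sgn}(p_i-p_{i-1})$, where $\operatorname{sgn}v=v/\|v\|$ and $\operatorname{sgn}0=0$. Then
$$(V_i-V_{i-1})(y_{i-1})\ge2\varepsilon\|p_i-p_{i-1}\|-\varepsilon^2(\theta_{i-1}-\theta_i).$$
So (2.5) yields $2\varepsilon\sum_i\|p_i-p_{i-1}\|\le c+\varepsilon c$.

These bounds do not depend on $n$. If the second alternative held for infinitely many $n$, Lemma 1.6 would give $\mathcal I\le c$. This proves the claim.

**Step 4: construction of the family.** Choose an orthonormal sequence $e_1,e_2,\dots$ in $H_0^\perp$ and put $Q_jx=x-\sum_{i>j}\langle x,e_i\rangle e_i$. Choose numbers $0\le a_j<\mathcal I$ tending to $\mathcal I$.

Given $j$ and $\delta$, apply Step 3 with $c=a_j$, taking $\varepsilon$ and $n$ so that $3\varepsilon\le\delta^2$ and $\varepsilon+\omega(2/n)\le\delta$. Then apply Lemma 1.7 with $\sigma_i=3\varepsilon+E_i$ and $e=e_j$. The resulting Fejér curve $\zeta_{j,\delta}=y+\sqrt\sigma\,e_j$ lies in $Q_jH$ and starts within $\delta$ of $x_0$. Moreover, $Q_{j-1}\zeta_{j,\delta}(t)=y(t)$ is within $\delta$ of $C(t)$, and $\sigma(1)\ge a_j$.

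Lemma 1.9 now gives a gradient family for which
$$\operatorname{dist}(x^{N_j}(1),C(1))\ge\langle x^{N_j}(1),e_j\rangle\ge\sqrt{a_j}-4\delta_j.$$
Together with (i), this proves the equality in (iii). Since $e_j\rightharpoonup0$, the last inequality also excludes strong convergence. ∎

The next theorem describes the possible limits for every value of $\mathcal I$. It also applies in finite dimensions. A *cluster point* means a uniform limit of a subsequence of $\{x^N\}$.

**Theorem 2.2.** *Let $C$ be a moving set in $H$ and let $x_0\in C(0)$.*

(i) *For every admissible family, each cluster point is a weak solution of (1.5).*

(ii) *If all $C(t)$ lie in a closed subspace $H_0\ne H$, each weak solution is a cluster point for some gradient family. If $H$ is also separable, one gradient family has all weak solutions as cluster points.*

*Proof.* **Step 1: necessity.** Let $x^N\to z$ uniformly along a subsequence. By Lemma 1.5, $z$ is continuous and $z(t)\in C(t)$. Let $p$ be a selection of bounded variation on $[s,t]$. For $s<k/N\le t$, nonexpansiveness gives
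$$\|x_k^N\|^2-\|x_{k-1}^N\|^2\le2\langle x_k^N-x_{k-1}^N,p(k/N)\rangle.$$
Sum over these $k$. By summation by parts, replacing each $x_k^N$ by $z(k/N)$ changes the right side by at most $2\|x^N-z\|_\infty(2R+\operatorname{Var}p)$. The resulting sums tend to $2\int_s^t\langle p,dz\rangle$. This proves (1.6).

**Step 2: a discrete form of (1.6).** Let $z$ be a weak solution and let $0<\varepsilon\le1$. Put $z_i=z(i/n)$, $z_{-1}=x_0$ and $X=\prod_{i=0}^nC(i/n)$. For $-1\le k<l\le n$, define
$$G_{kl}(y,p)=\|z_k\|^2-\|z_l\|^2+2\sum_{i=k+1}^l\langle y_i-y_{i-1},p_i\rangle,\qquad v_{kl}(p)=\sum_{i=k+1}^{l-1}\|p_{i+1}-p_i\|.$$
We claim that, for all large $n$,
$$G_{kl}(z,p)+2\varepsilon v_{kl}(p)\ge-\varepsilon\quad\text{for all }k<l\text{ and }p\in X.\tag{2.6}$$
As $z_{-1}=z_0$, it suffices to treat $k\ge0$.

Suppose that (2.6) fails along a sequence $n\to\infty$, with $k,l,p$ depending on $n$. Let $p^n$ equal $p_i$ on $((i-1)/n,i/n]$ for $k<i\le l$, and extend it by its first and last values. Then $\operatorname{Var}p^n=v_{kl}(p)$ and
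$$G_{kl}(z,p)=\|z_k\|^2-\|z_l\|^2+2\int_{k/n}^{l/n}\langle p^n,dz\rangle.$$
Choose a Lipschitz curve $\chi$ with $\|\chi-z\|_\infty\le\varepsilon/2$. Lemma 1.3(ii) gives
$$G_{kl}(z,p)\ge-R^2-2R\operatorname{Var}\chi-\varepsilon(2R+\operatorname{Var}p^n).$$
The failure of (2.6) therefore forces $\operatorname{Var}p^n$ to be bounded.

Pass to a subsequence along which $k/n\to s$, $l/n\to t$, and $p^n$ converges weakly at every point to a curve $\bar p$ of bounded variation. Then $\bar p$ is a selection of $C$ on $(s,t)$. We may redefine it at $s$ and $t$ to make it a selection on $[s,t]$, without changing its integrals against continuous curves. We have
$$\int_{k/n}^{l/n}\langle p^n,dz\rangle\to\int_s^t\langle\bar p,dz\rangle.$$
Indeed, this holds for Lipschitz integrators by dominated convergence, and it extends to $z$ by Lemma 1.3(ii). By (1.6), $G_{kl}(z,p)$ has a nonnegative limit. This contradiction proves (2.6).

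**Step 3: approximation by Fejér curves.** Let $Y=\prod_{i=0}^n(z_i+\varepsilon(\mathbb B\cap H_0))$. Given $p\in X$, choose $y_i=z_i-\varepsilon\operatorname{sgn}(p_{i+1}-p_i)$ for $0\le i<n$, and $y_n=z_n$. Summation by parts and (2.6) give, for all $k<l$ at once,
$$G_{kl}(y,p)\ge G_{kl}(z,p)+2\varepsilon v_{kl}(p)-4R\varepsilon\ge-(4R+1)\varepsilon.$$
Thus the second alternative of Lemma 1.4 is impossible for the functions $G_{kl}+(4R+1)\varepsilon$. Some $y\in Y$ therefore satisfies $G_{kl}(y,p)\ge-(4R+1)\varepsilon$ for all $k,l,p$. Since $\big|\|y_i\|^2-\|z_i\|^2\big|\le(2R+1)\varepsilon$, the numbers (1.9) for this $y$ obey
$$E_l-E_k\ge-\varepsilon'\quad(k\le l),\qquad\varepsilon'=(8R+3)\varepsilon.$$

Put $\sigma_i=2\varepsilon'+E_i-\max_{-1\le k\le i}E_k$. Then $\varepsilon'\le\sigma_i\le2\varepsilon'$ and $\sigma_i-\sigma_{i-1}\le E_i-E_{i-1}$. Apply Lemma 1.7 with the tolerance $\varepsilon'/2$ and a unit vector $e\perp H_0$. Taking $\varepsilon$ small and then $n$ large, we obtain Fejér curves arbitrarily close to $z$ in the supremum norm.

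**Step 4: construction of the family.** Let $z^{(j)}$ be any sequence of weak solutions. Step 3 and Lemma 1.9, with all $Q_j=I$, give a gradient family such that $\|x^{N_j}-z^{(j)}\|_\infty\to0$. A constant sequence proves the first assertion of (ii).

If $H$ is separable and weak solutions exist, let $z^{(j)}$ run through a countable dense set of them, visiting each infinitely often. The set of cluster points is closed, so the second assertion follows. ∎

Theorem 2.1 shows that, under the classical hypotheses, the projections in Moreau's algorithm may be replaced by any admissible family.

**Corollary 2.3.** *Let $C$ be a moving set and let $x_0\in C(0)$. Suppose that every $C(t)$ has nonempty interior, or that $C$ has bounded retraction:*
$$\sup_\pi\sum_i\ \sup_{q\in C(t_{i-1})}\operatorname{dist}(q,C(t_i))<\infty.$$
*Then $\mathcal I=0$. For every admissible family, $x^N$ converges strongly, uniformly on $[0,1]$, to the solution of (1.5) given by the catching-up algorithm.*

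*Proof.* Put $p_0=x_0$, $p_i=P_{C(i/n)}p_{i-1}$ and $\ell_n=\sum_i\|p_i-p_{i-1}\|$. Since $\|q-p_i\|\le\|q-p_{i-1}\|$ on $C(i/n)$, we have $J_{\pi_n}(p,1)\le2\omega(1/n)\ell_n$.

Bounded retraction bounds $\ell_n$ directly. In the other case, split $[0,1]$ into finitely many intervals on each of which the sets contain a fixed ball $c+r\mathbb B$. On such an interval,
$$2r\|p_i-p_{i-1}\|\le\|p_{i-1}-c\|^2-\|p_i-c\|^2,$$
so $\ell_n$ is again bounded. Lemma 1.6 gives $\mathcal I=0$. The common limit in Theorem 2.1(ii) is the limit for the family $P_{C(t)}$. ∎

**Corollary 2.4.** *Let $C(t)=\{c(t)\}$, where $c$ is a continuous curve in a closed subspace of infinite codimension. If $c$ has finite length, then $\|x^N-c\|_\infty\to0$ for every admissible family. Otherwise, $\{x^N(1)\}$ is unbounded for some gradient family.*

*Proof.* In the first case, $J_\pi(c,1)=\sum_i\|c(t_i)-c(t_{i-1})\|^2\to0$ as $|\pi|\to0$. In the second case there is no test pair, so $\mathcal I=\infty$. ∎

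**Example 2.5.** Convergence of the catching-up algorithm is not sufficient for $\mathcal I=0$. The function $\varphi(t)=\sum_{k\ge1}2^{-k}\cos(2^k\pi t)$ is Hölder continuous of every exponent below 1 and nowhere differentiable [9]. In a plane of $H$, put
$$u=(\cos\varphi,\sin\varphi),\qquad C(t)=[0,u(t)],\qquad x_0=u(0).$$
Each projection multiplies the norm by the cosine of an increment of $\varphi$. The sum of the squared increments tends to zero, so the catching-up algorithm converges uniformly to $u$.

A selection $p$ of bounded variation vanishes at each of its continuity points, since otherwise $u=p/\|p\|$ would have bounded variation on an interval. Hence (2.1), applied to the projections, gives $J(p,\theta)\ge1$. As $J(0,1)=1$, we have $\mathcal I=1$.

The integrals in (1.6) vanish. The weak solutions are therefore the curves $\rho u$, where $\rho:[0,1]\to[0,1]$ is continuous and nonincreasing and $\rho(0)=1$. By Theorem 2.2, a single gradient family in $\mathbb R^3$ has all these curves as cluster points.

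In $\mathbb R^3$ the iterates are bounded, and Lemma 1.5 shows that their distance to $C(t)$ tends to zero. Thus the codimension hypothesis in Theorem 2.1(iii) cannot be omitted.

**Remark 2.6.** Theorem 2.1 also covers Halpern anchoring on the same time scale. Let $K=H$, $a>0$, $u\in H$ and
$$x_k=T_{k/N}\big((1-e^{-a/N})u+e^{-a/N}x_{k-1}\big).$$
The points $e^{ak/N}(x_k-u)$ satisfy (1.4) for the mappings $\xi\mapsto e^{at}(T_t(u+e^{-at}\xi)-u)$. Their fixed point sets are $\tilde C(t)=e^{at}(C(t)-u)$. This invertible substitution preserves admissible families and gradient families. Under the hypothesis of Theorem 2.1(iii), the worst asymptotic squared error at $t=1$ is therefore $e^{-2a}\mathcal I(\tilde C,x_0-u)$.

As an application of the comparison with the catching-up algorithm, we return to (1.3) without assuming a common solution. Let $K$ be bounded. Then $\|W_{n+1}x-W_nx\|\le b^{n+1}\operatorname{diam}K$, so $W_n$ converges uniformly and geometrically to a nonexpansive mapping $W$. Put
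$$G_{\lambda,\eta}=WP_K(I-\lambda A)P_K(I-\eta B),\qquad D(\lambda,\eta)=F(G_{\lambda,\eta}).$$
For $(\lambda,\eta)\in\Lambda$, these sets are nonempty by Browder's fixed point theorem, and they are closed and convex.

**Theorem 2.7.** *Let $K$ be bounded, and let $\{x_n\}$ be generated by (1.3) under* (a)–(c). *Assume that $D$ is Hausdorff continuous on $\Lambda$, and write $D_n=D(\lambda_n,\eta_n)$. Take $z_1\in D_1$ and define*
$$u_n=\alpha_nf(z_n)+(1-\alpha_n)z_n,\qquad z_{n+1}=P_{D_{n+1}}u_n,\qquad v_n=\frac{u_n-z_{n+1}}{\alpha_n}.$$
*If $\{v_n\}$ is relatively compact, then $\|x_n-z_n\|\to0$.*

*Proof.* Write $G_n=G_{\lambda_n,\eta_n}$. Then
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nG_nx_n+d_n,\qquad\sum\|d_n\|<\infty.$$
As in [7], write $x_{n+1}=\beta_nx_n+(1-\beta_n)w_n$. We have $w_n-G_nx_n\to0$, and (c) gives $G_{n+1}-G_n\to0$ uniformly on $K$. Lemma 1.1 yields $x_n-G_nx_n\to0$.

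Let $\alpha<1$ be the contraction constant of $f$. Since $G_nz_n=z_n$, the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives
$$\begin{aligned}\|x_{n+1}-z_{n+1}\|^2\le{}&(1-(1-\alpha)\alpha_n)\|x_n-z_n\|^2\\&+2\alpha_n\langle v_n,x_{n+1}-z_{n+1}\rangle+2\|d_n\|\operatorname{diam}K.\end{aligned}$$
Choose a subsequence realizing $\limsup\langle v_n,x_{n+1}-z_{n+1}\rangle$ along which $v_n$ converges strongly, $x_{n+1}\rightharpoonup w$ and $(\lambda_{n+1},\eta_{n+1})\to(\lambda,\eta)$. Demiclosedness gives $w\in D(\lambda,\eta)$. Hence $q_n=P_{D_{n+1}}w\to w$ and $\langle v_n,x_{n+1}-q_n\rangle\to0$. Also $\langle v_n,q_n-z_{n+1}\rangle\le0$, by the definition of $z_{n+1}$. The upper limit is therefore nonpositive, and Lemma 1.2 applies. ∎

**Remark 2.8.** If a common solution exists, every $D_n$ equals the common solution set $F$. Choosing $z_1=P_Ff(z_1)$ makes $z_n$ and $v_n$ constant, and we recover [7, Theorem 2.1] for bounded $K$. In finite dimensions, the compactness hypothesis holds whenever $d_H(D_n,D_{n+1})=O(\alpha_n)$. The extremal families in Theorems 2.1 and 2.2 vary the operator itself; we do not claim that they can be produced by varying only the two step sizes in (1.3).

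## References

[1] R. Alexander, *Lipschitzian mappings and total mean curvature of polyhedral surfaces I,* Trans. Amer. Math. Soc., **288** (1985), 661–678.

[2] H. Attouch, A. Cabot and M.-O. Czarnecki, *Asymptotic behavior of nonautonomous monotone and subgradient evolution equations,* Trans. Amer. Math. Soc., **370** (2018), 755–790.

[3] J. E. Avron and A. Elgart, *Adiabatic theorem without a gap condition,* Comm. Math. Phys., **203** (1999), 445–463.

[4] J. E. Avron, M. Fraas, G. M. Graf and P. Grech, *Adiabatic theorems for generators of contracting evolutions,* Comm. Math. Phys., **314** (2012), 163–191.

[5] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces,* 2nd ed., Springer, 2017.

[6] H. Brezis and I. Ekeland, *Un principe variationnel associé à certaines équations paraboliques. Le cas dépendant du temps,* C. R. Acad. Sci. Paris Sér. A, **282** (1976), 1197–1198.

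[7] S. Y. Cho and S. M. Kang, *On the convergence of iterative sequences for a family of nonexpansive mappings and inverse-strongly monotone mappings,* An. Şt. Univ. Ovidius Constanţa, **19**(1) (2011), 49–66.

[8] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach,* Math. Program., **145** (2014), 451–482.

[9] G. H. Hardy, *Weierstrass's non-differentiable function,* Trans. Amer. Math. Soc., **17** (1916), 301–325.

[10] H. S. Hundal, *An alternating projection that does not converge in norm,* Nonlinear Anal., **57** (2004), 35–61.

[11] H. Iiduka and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings,* Nonlinear Anal., **61** (2005), 341–350.

[12] F. Mignot and J.-P. Puel, *Inéquations d'évolution paraboliques avec convexes dépendant du temps. Applications aux inéquations quasi-variationnelles d'évolution,* Arch. Rational Mech. Anal., **64** (1977), 59–91.

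[13] M. D. P. Monteiro Marques, *Differential Inclusions in Nonsmooth Mechanical Problems,* Birkhäuser, 1993.

[14] J. J. Moreau, *Evolution problem associated with a moving convex set in a Hilbert space,* J. Differential Equations, **26** (1977), 347–374.

[15] B. Nayroles, *Deux théorèmes de minimum pour certains systèmes dissipatifs,* C. R. Acad. Sci. Paris Sér. A, **282** (1976), 1035–1038.

[16] K. Shimoji and W. Takahashi, *Strong convergence to common fixed points of infinite nonexpansive mappings and applications,* Taiwanese J. Math., **5** (2001), 387–404.

[17] A. Simonetto, *Time-varying convex optimization via time-varying averaged operators,* arXiv:1704.07338.

[18] M. Sion, *On general minimax theorems,* Pacific J. Math., **8** (1958), 171–176.

[19] E. Sulaver, *Strong viscosity convergence and weight-dependent rates for countable W-mapping systems,* arXiv:2612.42517.

[20] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals,* J. Math. Anal. Appl., **305** (2005), 227–239.

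[21] W. Takahashi and M. Toyoda, *Weak convergence theorems for nonexpansive mappings and monotone mappings,* J. Optim. Theory Appl., **118** (2003), 417–428.

[22] H. K. Xu, *Iterative algorithms for nonlinear operators,* J. London Math. Soc., **66** (2002), 240–256.
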